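# Two Is Within a Constant of Many: Pair Training Controls Amortized Inference at Every Set Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-pool encoder for neural posterior estimation can be trained cheaply on pairs of observations and then frozen for use on large sets. The existing guarantee for this strategy assumes a finite-dimensional sufficient statistic and zero excess training loss. We give a guarantee that needs neither. For identifiable real-analytic models on compact domains, a small excess loss $\varepsilon$ on pairs implies an excess loss of at most $C\varepsilon/\gamma$ at every set size. Here $\gamma$ is a spectral gap of the encoder, and $C$ depends on neither the set size nor the embedding width. A reverse inequality also holds, so pair training is within a factor $O(1/\gamma)$ of end-to-end training at all set sizes simultaneously. These statements apply when the head also predicts the shared nuisance. The upper bound survives marginalizing the nuisance for an open dense set of priors. Examples show that the factor $1/\gamma$ is necessary, and that a sufficient statistic alone does not prevent an arbitrarily small pair loss from growing without bound.

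## 1 Introduction

Amortized inference often conditions on thousands of observations that share unknown nuisance parameters. Training a set encoder at that size is expensive. Wehenkel, Kagan, Heinrich and Pollard (2026) therefore proposed PAIRS, which trains a mean-pool Deep Set on sets of at most two elements, freezes it, and refits only the inference head. Their main theorem assumes that the model has a finite-dimensional mean-pool minimal sufficient statistic, a condition they call (M). It also assumes that the encoder is a continuous quotient map whose image has non-empty interior. It concludes that exact sufficiency at sizes one and two implies exact sufficiency at every size $N$.

Trained encoders are only approximately sufficient, and most models violate (M). Wehenkel et al. argue informally that the stability of Cauchy's equation makes their result robust, but they do not bound the resulting posterior error. Such a bound does not follow from continuity. The posterior has width $N^{-1/2}$ while the encoder's error is fixed, so an error that is negligible on pairs could dominate on large sets. We show that this does happen under (M).

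We also identify when it cannot happen. Our contributions are (i) a linear bound on the large-set loss in terms of the pair loss, uniform in $N$ and in the width, without (M) or continuity of the encoder; (ii) a reverse bound, which yields an oracle inequality against end-to-end training; and (iii) examples showing that neither the gap nor an identifiability condition on the nuisance can be dropped.

## 2 Background and Methods

Let $\theta$ be the parameter of interest and $\psi$ a shared nuisance, and let $\zeta=(\theta,\psi)$ have joint prior $\pi$. Given $\zeta$, the elements of $X_N=(x_1,\dots,x_N)$ are i.i.d. with density $p_\zeta$ relative to a probability measure $\mu$ on $\mathcal X$. All spaces are standard Borel, and sufficiency is meant in the Bayesian sense.

### 2.1 Excess Loss and the Pooling Gap

An *encoder* is any measurable $t:\mathcal X\to\mathbb R^l$ with $\mathbb E_\mu|t|^2<\infty$. Its aggregate is $T_N=\frac1N\sum_i t(x_i)$. For a target $\vartheta\in\{\theta,\zeta\}$, define

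$$
\Delta_N^\vartheta(t):=\min_q\ \mathbb E\,\mathrm{KL}\big(p(\vartheta\mid X_N)\,\|\,q(\vartheta\mid T_N)\big)=I(\vartheta;X_N\mid T_N).
$$

This is the excess negative log-likelihood of the best head on the frozen encoder, so any trained head gives an upper bound on it. It vanishes exactly when $T_N$ is sufficient. By data processing, $\Delta_N^\theta\le\Delta_N^\zeta$.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the affine functions of $t$. The *pooling gap* $\gamma_n(t)$ is the largest $\gamma\in[0,1]$ such that

$$
\mathbb E_{\mu^{\otimes n}}\operatorname{Var}\Big(\sum_{i=1}^n f(x_i)\,\Big|\,T_n\Big)\ \ge\ n\gamma\,\|f-\Pi f\|_{L^2(\mu)}^2\qquad\text{for all }f\in L^2(\mu). \tag{1}
$$

A positive gap says that a pooled feature can be read accurately from $T_n$ only if that feature is nearly affine in $t$. It replaces the topological assumptions of Wehenkel et al.

### 2.2 Pair Loss and Large-Set Loss

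Call a model *analytic* if the following hold.

- The parameter $\zeta$ ranges over a compact box $\mathcal Z$, and its prior density is bounded above and away from zero.
- The space $\mathcal X\subset\mathbb R^d$ is compact, $\mu$ is the sampling law at some $\zeta_0$ (so $p_{\zeta_0}\equiv1$), and $\log p_\zeta(x)$ is real-analytic near $\mathcal Z\times\mathcal X$.
- Distinct parameters give distinct laws, and the Fisher information is everywhere nonsingular.

No finite-dimensional sufficient statistic is assumed.

**Theorem 1 (Pair loss controls the loss at every cardinality).** *Consider an analytic model.*

*(a) There is a constant $C\ge1$, depending only on the model, such that every encoder of every width satisfies*

$$
\frac1C\,\Delta_2^\zeta(t)\ \le\ \Delta_N^\zeta(t)\ \le\ \frac{C}{\gamma_2(t)}\,\Delta_2^\zeta(t)\qquad\text{for all }N\ge2 .
$$

*(b) For each prior in an $L^1$-open and dense subset of the admissible joint densities, there is a constant $C$ such that every encoder satisfies*

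$$
\Delta_N^\theta(t)\ \le\ \frac{C}{\gamma_2(t)}\,\Delta_2^\theta(t)\qquad\text{for all }N\ge1 .
$$

*Each upper bound is asserted when $\gamma_2(t)>0$ and its right-hand side is at most $1$. The same statements hold with any training size $n\ge2$ in place of $2$, with $C$ depending also on $n$.*

Some smallness condition is needed: a constant encoder has gap $1$ and loses $I(\zeta;X_N)\to\infty$.

Appendix A proves a more general version that does not require analyticity. The pair loss and the gap show that the log-likelihood is affine in $t$ up to a small residual. A head that ignores this residual can incur an error growing with $N$, because the residual's mean depends on $\zeta$. We remove that mean with a fixed-point correction. What remains fluctuates on the scale of the posterior itself, so the powers of $N$ cancel.

Two further results accompany the theorem. Corollary 2 shows that if $\hat t$ minimizes $\Delta_2^\zeta$ over an arbitrary class $\mathcal F$ up to an error $\varepsilon$, then

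$$
\Delta_N^\zeta(\hat t)\le\frac{C^2}{\gamma_2(\hat t)}\Big(\inf_{t\in\mathcal F}\Delta_N^\zeta(t)+\varepsilon\Big) \tag{2}
$$

whenever the right-hand side is at most $1$. The infimum is the best that end-to-end training at size $N$ could achieve. Proposition 3 treats possibly unbounded models under (M). It recovers the conclusion of Wehenkel et al. for encoders with positive gap, and makes it stable at each fixed $N$.

### 2.3 From Theory to Practice

Three conditions govern when the bounds apply.

**(i) The model is bounded.** The general upper bound allows any prior and any observation space, but it needs bounded log-likelihood ratios. Our constants grow exponentially with that bound, and we have not optimized them.

**(ii) The encoder has a gap.** Under standard conditions on $\mu$, a Lipschitz ReLU or smooth network whose image has non-empty interior has $\gamma_2>0$ (Proposition 4). For such networks the earlier hypothesis therefore implies ours. A Gaussian embedding has $\gamma_2\ge1/4$ at every width, and a one-hot quantizer has $\gamma_2=1$.

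The gap can also vanish. The encoder $t(x)=(x,x^2)$ on an interval determines each unordered pair, so its pair loss is zero in every model. One should then use the theorem with a larger $n$. Proposition 5 shows that the factor $1/\gamma_2$ in the general theorem cannot be improved.

**(iii) Pretraining sees the nuisance.** A small error can let $\psi$ leak into the features used for $\theta$. Since $\psi$ is shared, pooling does not average it away. Proposition 6 gives an analytic model satisfying (M), and linear encoders with uniformly positive gap, for which

$$
\Delta_2^\theta\le2\epsilon^2\qquad\text{but}\qquad\Delta_N^\theta\ge\tfrac12\log(N\epsilon^2)-C .
$$

Thus part (b) cannot hold for every prior. Part (a) offers a remedy: pretrain the head on $(\theta,\psi)$, which the simulator supplies, and finetune it on $\theta$.

## 3 Related Work

The closest result is the exact theorem of Wehenkel et al. (2026) for Deep Sets (Zaheer et al., 2017). Since then, Jiang, Wang and Yang (2026) have analyzed Deep Set point estimators trained at size $m$ and used without retraining. They prove first-order equivalence with the generalized method of moments for $N=o(m^2)$, together with an oracle inequality. We allow the head to be refitted. In return, the training size stays at two, $N$ is unrestricted, and the whole posterior is controlled. Sun, Fang and Nicholls (2026) explain how posterior contraction amplifies centering errors, and anchor the head at a statistical estimator. Li and Tang (2026) give non-asymptotic guarantees for learned summaries. Measuring approximate sufficiency by information or excess loss is standard (Chen et al., 2021; Oko et al., 2025).

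Several tools come from other fields. For scalar embeddings with smooth densities, $\gamma_n=\Theta^{(n)}/(1+\Theta^{(n)})$, where $\Theta^{(n)}$ is the quantity that Johnson (2020) introduced for the central limit theorem, following Dembo, Kagan and Shepp (2001). Proposition 4 adapts arguments of Johnson and Barron (2004) and Johnson (2020), and its count $l+1$ is the classical one in sufficiency theory (Dynkin, 1951). The correction in Step 2 follows the idea of indirect inference (Gouriéroux, Monfort and Renault, 1993). Step 5 uses a known kind of link between Poincaré inequalities and estimation error; see Li and Zadik (2026) for Gaussian observations. Step 6 uses the Bautin-ideal approach to Bernstein inequalities (Roytwarf and Yomdin, 1997; Yomdin, 2014). Our contribution is the two-sided comparison of posterior losses, uniform in $N$.

## 4 Examples

### 4.1 The bump hunt

Wehenkel et al. test PAIRS outside exponential families on the mixture $\theta\,\mathcal N(\psi,\sigma^2)+(1-\theta)\,\mathcal N(0,1)$ with $\sigma<1$. Condition each observation on a compact window, and restrict $(\theta,\psi)$ to a compact box in $(0,1)\times\mathbb R$. The background density, signal densities at distinct locations, and their derivatives in $\psi$ are linearly independent on the window. This gives identifiability and nonsingular Fisher information, so Theorem 1 applies.

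For a concrete encoder, let $t$ be the one-hot vector of $l$ equal bins. Then $f-\Pi f$ has mean zero on each bin, so $\gamma_n(t)=1$. The statistic $s$ of Step 6 is Lipschitz in $x$, so its residual $\delta$ is $O(1/l)$. Part (1) of the formal theorem gives $\sup_N\Delta_N^\zeta=O(l^{-2})$. The width needed for a given loss therefore does not grow with $N$, in contrast to the width needed for universal approximation (Wagstaff et al., 2022).

### 4.2 An unknown shared gain

Let $p_\zeta(x)\propto\exp(\psi\,\theta^\top s(x))$, where $s$ is bounded with nonsingular covariance. Take $\theta$ uniform on the unit sphere, and $\psi$ independent with any prior on $[a,b]\subset(0,\infty)$. This includes the von Mises–Fisher model with unknown concentration. Assumption (R) of Appendix A holds.

If two pairs have sums of $s$ differing by $v$, the log-ratio of their posteriors for $\theta$ is $k(\theta)\,\theta^\top v+\text{const}$, with $k(\theta)\in[a,b]$. Its absolute value is at least $a|v|/2$ on one of the two caps $\{\pm\theta^\top v\ge|v|/2\}$. Both posterior densities are bounded below, so their total variation distance is at least $c|v|$. This is assumption (I) with a linear modulus. The bound of Theorem 1(b) therefore holds for unmodified PAIRS, whatever the prior on the gain.

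## 5 Conclusion

For analytic models and encoders with a pooling gap, a small pair loss determines the loss at every set size up to constant factors, and no sufficient statistic is needed. Pair training then competes with end-to-end training within the same encoder class.

The results concern population losses and an unrestricted deployment head. Training does not enforce the gap, so regularizers that do would be useful. The reverse inequality is proved only for the full target $\zeta$, and the genericity in Theorem 1(b) is among joint priors, not product priors. Uniform bounds for unbounded likelihood ratios remain open.

## References

- Y. Chen, D. Zhang, M. Gutmann, A. Courville, Z. Zhu. Neural approximate sufficient statistics for implicit models. *ICLR*, 2021.
- A. Dembo, A. Kagan, L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 2001.
- E. B. Dynkin. Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6, 1951.
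- C. Gouriéroux, A. Monfort, E. Renault. Indirect inference. *J. Appl. Econometrics* 8, 1993.
- H. Jiang, Y. Wang, Y. Yang. Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.
- O. Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory* 66, 2020.
- O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129, 2004.
- R. Li, R. Tang. Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031, 2026.
- S. Li, I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
- K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
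- N. Roytwarf, Y. Yomdin. Bernstein classes. *Ann. Inst. Fourier* 47, 1997.
- S. Sun, L. Fang, G. K. Nicholls. Sample-size extrapolation in simulation-based inference via statistical scaling. arXiv:2610.16820, 2026.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR* 23, 2022.
- A. Wehenkel, M. Kagan, L. Heinrich, C. Pollard. It just takes two: scaling amortized inference to large sets. arXiv:2605.07972, 2026.
- Y. Yomdin. Bautin ideals and Taylor domination. *Publ. Mat.* 58, 2014.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep Sets. *NeurIPS*, 2017.

## A Proof of Theorem 1

**Overview of results.**

- **Theorem 1 (bis)** bounds the loss at every size by an affine residual, bounds that residual by the training loss, and gives the reverse inequality.
- **Corollary 2** compares pair training with end-to-end training.
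- **Proposition 3** gives stability at each fixed size under (M).

**High-level structure of the proofs.** Step 1 passes from the training loss to the residual. Steps 2–4 construct a deployment head and bound its loss. Step 5 proves the reverse inequality. Step 6 verifies the assumptions for analytic models. Unnamed constants $c,C$ may change between lines, but never depend on $N$, $l$ or $t$.

**Theorem 1 (bis).** *Assume (R) below and fix $n\ge2$. For an encoder $t$, put $r=s-\Pi s$, with $\Pi$ applied coordinatewise, and $\delta^2=\mathbb E_\mu\|r\|^2$.*

1. *There is $C_1=C_1(B)$ such that, if $C_1\delta^2\le1$, then $\Delta_N^\zeta(t)\le C_1\delta^2$ for every $N\ge1$ and every prior.*
2. *Under (I), $\ n\gamma_n(t)\,\delta^2\le e^{2nB^2}\,\Omega(\Delta_n^\vartheta(t))$.*
3. *Under (P), $\ \Delta_n^\zeta(t)\le C_2\,\Delta_N^\zeta(t)$ for all $N\ge n$, where $C_2=C_2(B,C_\pi,n)$.*

**Assumptions.**

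**(R)** There are a separable Hilbert space $\mathcal H$ and measurable maps $s(x),\eta(\zeta)\in\mathcal H$, of norm at most $B$, such that

$$
p_\zeta(x)=\exp\big(\langle\eta(\zeta),s(x)\rangle-A(\eta(\zeta))\big),\qquad A(\eta)=\log\mathbb E_\mu e^{\langle\eta,s\rangle}.
$$

Moreover, $\operatorname{Var}_\mu\langle\eta-\eta',s\rangle\ge B^{-2}\|\eta-\eta'\|^2$ for all $\eta,\eta'$ in the range of $\eta(\cdot)$.

**(I)** Write $S(X)=\sum_i s(x_i)$. There is a concave nondecreasing $\Omega:[0,\infty)\to[0,\infty)$ such that

$$
\|S(X)-S(X')\|^2\le\Omega\Big(\mathrm{TV}\big(p(\vartheta\mid X),p(\vartheta\mid X')\big)^2\Big)\qquad\text{for all }X,X'\in\mathcal X^n .
$$

**(P)** The parameter ranges over a compact box, and $\log p_\zeta(x)$ is $C^1$ in $\zeta$ with gradient bounded by $B$. The prior satisfies $\operatorname{Var}_\pi\phi\le C_\pi\mathbb E_\pi|\nabla\phi|^2$ for all $C^1$ functions $\phi$.

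**Preliminaries.** Put $L=e^{2B^2}$. For $\|\eta\|\le B$, the corresponding density $p_\eta$ lies in $[L^{-1},L]$, and

$$
|p_\eta-p_{\eta'}|\le2BL\|\eta-\eta'\|. \tag{3}
$$

Let $m(\eta)=\mathbb E_\eta s$ and $\lambda=1/(LB^2)$. For $\eta,\eta'$ in the range of $\eta(\cdot)$,

$$
\langle\eta-\eta',m(\eta)-m(\eta')\rangle=\int_0^1\operatorname{Var}_{\eta'+u(\eta-\eta')}\langle\eta-\eta',s\rangle\,du\ge\lambda\|\eta-\eta'\|^2,
$$

and therefore

$$
\|m(\eta)-m(\eta')\|\ge\lambda\|\eta-\eta'\|. \tag{4}
$$

Call $X,X'$ *twins* of size $n$ if each has law $\mu^{\otimes n}$, they have the same aggregate $T_n$, and they are conditionally independent given it.

### Step 1: the training loss bounds the residual

Take twins of size $n$. Summing (1) over the coordinates of $s$ gives

$$
2n\gamma_n\delta^2\le\mathbb E\|S(X)-S(X')\|^2 .
$$

The marginal law of $X_n$ dominates $L^{-n}\mu^{\otimes n}$. The triangle inequality through $p(\vartheta\mid T_n)$ and Pinsker's inequality therefore give

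$$
\mathbb E\,\mathrm{TV}\big(p(\vartheta\mid X),p(\vartheta\mid X')\big)^2\le4\,\mathbb E_{\mu^{\otimes n}}\mathrm{TV}\big(p(\vartheta\mid X),p(\vartheta\mid T_n)\big)^2\le2L^n\Delta_n^\vartheta .
$$

By (I), Jensen's inequality and concavity,

$$
2n\gamma_n\delta^2\le\Omega(2L^n\Delta_n^\vartheta)\le2L^n\Omega(\Delta_n^\vartheta).
$$

This proves part (2).

### Step 2: removing the bias of the pooled residual

Bars denote averages over $X_N$. The vector $U=\bar s-\bar r$ is an affine function of $T_N$.

By (3) and (4), the map $m(\eta)\mapsto\mathbb E_\eta r$, for $\eta$ in the range of $\eta(\cdot)$, is well defined and $K_1\delta$-Lipschitz, with $K_1=2BL/\lambda$. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant. Let $b:\mathcal H\to\mathcal H$ be such an extension.

Assume $K_1\delta\le1/2$. Then the equation

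$$
\hat s=U+b(\hat s)
$$

has a unique solution, which is a Lipschitz function of $U$. At the true parameter $\eta$,

$$
\hat s-\bar s=\big[b(\hat s)-b(\bar s)\big]+\big[b(\bar s)-b(m(\eta))\big]+\big[\mathbb E_\eta r-\bar r\big].
$$

The first bracket has norm at most $\frac12\|\hat s-\bar s\|$. Hence

$$
\|\hat s-\bar s\|\le2K_1\delta\,\|\bar s-\mathbb E_\eta s\|+2\,\|\bar r-\mathbb E_\eta r\|. \tag{5}
$$

Both terms on the right are centered averages.

For $u\in\mathcal H$, let $\pi_u(d\zeta)\propto e^{N\langle\eta,u\rangle-NA(\eta)}\pi(d\zeta)$. The true posterior is $\pi_{\bar s}$. Our head is $\pi_{\hat s}$, which depends on the data only through $T_N$.

### Step 3: the posterior is sub-Gaussian at scale $N^{-1/2}$

Let $\eta_1,\eta_2$ be independent posterior draws, and put $D=\|\eta_1-\eta_2\|$. For every $X_N$, define

$$
V(X_N)=\inf\big\{v>0:\ \mathbb E[e^{ND^2/v}\mid X_N]\le2\big\}.
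$$

*(a) $V$ controls the cost of a wrong statistic.* For $v>V$ and $k\ge1$, we have $\mathbb E[D^{2k}\mid X_N]\le k!\,(v/N)^k$. Put $w=N(u-\bar s)$. By Jensen's inequality and symmetry, with expectations under the posterior,

$$
\mathrm{KL}(\pi_{\bar s}\|\pi_u)=\log\mathbb E e^{\langle w,\eta_1-\mathbb E\eta_1\rangle}\le\log\mathbb E\cosh(\|w\|D)\le\log\sum_{k\ge0}\frac{k!}{(2k)!}\Big(\frac{v\|w\|^2}{N}\Big)^k .
$$

Since $k!/(2k)!\le2^{-k}/k!$, letting $v\downarrow V$ gives

$$
\mathrm{KL}(\pi_{\bar s}\|\pi_u)\le\tfrac12NV\|u-\bar s\|^2. \tag{6}
$$

*(b) $V$ has a bounded second moment.* Let $Y=\sqrt N\|\bar s-m(\eta)\|$. Given $\zeta$, its mean is at most $B$, and changing one observation changes it by at most $2B/\sqrt N$. McDiarmid's inequality gives $\mathbb P(Y>B+y)\le e^{-y^2/(2B^2)}$. Using $Y^2\le2B^2+2(Y-B)_+^2$, we obtain

$$
\mathbb E e^{Y^2/(8B^2)}\le2e^{1/4}\le3 .
$$

Let $Y_j=\sqrt N\|\bar s-m(\eta_j)\|$. Each $Y_j$ has the law of $Y$, and (4) gives $\lambda^2ND^2\le2Y_1^2+2Y_2^2$. Put $v_0=64B^2/\lambda^2$ and $M=\mathbb E[e^{ND^2/v_0}\mid X_N]$. Conditional independence and Jensen's inequality give

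$$
M^2\le\mathbb E[e^{Y_1^2/(32B^2)}\mid X_N]^4\le\mathbb E[e^{Y_1^2/(8B^2)}\mid X_N].
$$

By convexity,

$$
e^{z/a}-1\le(e^z-1)/a\qquad(z\ge0,\ a\ge1). \tag{7}
$$

Taking $a=M$ shows $V\le v_0M$. Hence $\mathbb EV^2\le3v_0^2$ for every prior.

*(c) $V$ is insensitive to two observations.* Replacing one observation multiplies the posterior density by at most $L^4$. Replacing two multiplies the joint density of $(\eta_1,\eta_2)$ by at most $K=L^{16}$. By (7) with $a=K$, this multiplies $V$ by at most $K$.

### Step 4: averaging with only two moments

We must average (6), although $V$ depends on the data and $r$ is only square-integrable. Condition on $\zeta$. We claim that every $g:\mathcal X\to\mathcal H$ with $\sigma^2=\mathbb E\|g\|^2<\infty$ satisfies

$$
N\,\mathbb E\big[V\|\bar g-\mathbb Eg\|^2\big]\le18K\sigma^2(\mathbb EV^2)^{1/2}. \tag{8}
$$

Assume $\sigma>0$. Write $g=g_1+g_2$, where $g_1=g\,\mathbf 1\{\|g\|\le\sigma\sqrt N\}$, and put $\xi_i=g_1(x_i)-\mathbb Eg_1$. Since $\mathbb E\|g_2\|\le\sigma/\sqrt N$,

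$$
N\|\bar g-\mathbb Eg\|\le\Big\|\sum_i\xi_i\Big\|+\sum_i\|g_2(x_i)\|+\sigma\sqrt N .
$$

For the first term, $\|\xi_i\|\le2\sigma\sqrt N$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$, so

$$
\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le N\mathbb E\|\xi_1\|^4+3N^2\sigma^4\le7N^2\sigma^4 .
$$

By Cauchy–Schwarz, its $V$-weighted second moment is at most $\sqrt7N\sigma^2(\mathbb EV^2)^{1/2}$.

For the second term, resampling $x_i,x_j$ and using Step 3(c) gives $\mathbb E[V\mid x_i,x_j]\le K\,\mathbb EV$. Hence

$$
\mathbb E\Big[V\Big(\sum_i\|g_2(x_i)\|\Big)^2\Big]\le K\,\mathbb EV\,\big(N\sigma^2+N^2(\mathbb E\|g_2\|)^2\big)\le2KN\sigma^2\,\mathbb EV .
$$

The third term contributes $N\sigma^2\mathbb EV$. Since $3(\sqrt7+2K+1)\le18K$, the claim follows.

Apply (8) to $s$, with $\sigma^2\le B^2$, and to $r$, with $\sigma^2\le L\delta^2$. Average over $\zeta$ and use (5), (6) and Step 3(b):

$$
\Delta_N^\zeta\le\tfrac12\,\mathbb E\big[NV\|\hat s-\bar s\|^2\big]\le72\sqrt3\,Kv_0\,(K_1^2B^2+L)\,\delta^2 .
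$$

Taking $C_1$ to be the larger of this coefficient and $4K_1^2$ proves part (1).

### Step 5: the reverse inequality

*(a) At size $n$, the loss is comparable to a variance.* Write $\Delta_n(\rho)$ for $\Delta_n^\zeta(t)$ under a prior $\rho$. For twins of size $n$, put $g_{X,X'}(\zeta)=\langle\eta(\zeta),S(X)-S(X')\rangle$. We claim that

$$
c\,\mathbb E\operatorname{Var}_\rho(g_{X,X'})\le\Delta_n(\rho)\le C\,\mathbb E\operatorname{Var}_\rho(g_{X,X'}), \tag{9}
$$

with constants depending only on $B$ and $n$.

The marginal density of $X_n$ lies in $[L^{-n},L^n]$. The posterior density $\rho_X$ relative to $\rho$ lies in $[L^{-2n},L^{2n}]$. Also, $\log(\rho_X/\rho_{X'})$ equals $g=g_{X,X'}$ plus a constant.

For the lower bound, KL dominates squared Hellinger distance. The triangle inequality through the posterior given $T_n$ yields

$$
\Delta_n(\rho)\ge\tfrac14L^{-n}\,\mathbb E\|\sqrt{\rho_X}-\sqrt{\rho_{X'}}\|^2_{L^2(\rho)}\ge c\,\mathbb E\|\log(\rho_X/\rho_{X'})\|_{L^2(\rho)}^2\ge c\,\mathbb E\operatorname{Var}_\rho g .
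$$

For the upper bound, use the head $\mathbb E[\rho_{X'}\mid T_n]$. By convexity, $\Delta_n(\rho)\le L^n\mathbb E\,\mathrm{KL}(\rho_X\|\rho_{X'})$. Since $|g|\le2nB^2$,

$$
\mathrm{KL}(\rho_X\|\rho_{X'})=\log\mathbb E_{\rho_X}e^{-(g-\mathbb E_{\rho_X}g)}\le C\operatorname{Var}_{\rho_X}g\le C\operatorname{Var}_\rho g .
$$

*(b) Splitting into blocks.* Split $X_N$ into $k=\lfloor N/n\rfloor$ blocks $z_1,\dots,z_k$ of size $n$ and a remainder $z_0$. Let $y_j$ be the aggregate of $z_j$, and let $W_j$ consist of all observations outside $z_j$. Put

$$
U_j=(z_0,\dots,z_j,y_{j+1},\dots,y_k).
$$

Since $T_N$ is a function of $U_0$, the chain rule gives $\Delta_N^\zeta\ge\sum_{j=1}^kI(\zeta;z_j\mid U_{j-1})$. Given $(\zeta,U_{j-1})$, the variables $z_j$ and $W_j$ are independent. Therefore

$$
I(\zeta;z_j\mid U_{j-1})=I(\zeta,W_j;z_j\mid U_{j-1})\ge I(\zeta;z_j\mid y_j,W_j)=\mathbb E\,\Delta_n\big(\pi(\cdot\mid W_j)\big).
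$$

With $W=W_1$, and twins drawn independently of $W$, (9) gives

$$
\Delta_N^\zeta\ge ck\,\mathbb E_{X,X'}\mathbb E_W\operatorname{Var}\big(g_{X,X'}(\zeta)\mid W\big). \tag{10}
$$

*(c) Posterior variances shrink no faster than $1/N$.* Fix a bounded $g(\zeta)$. Let $\hat g=\mathbb E[g\mid W]$ and $\phi(\zeta)=\mathbb E_\zeta\hat g$. The gradient of $\phi$ is the covariance of $\hat g$ with the score of $W$, so $|\nabla\phi|^2\le NB^2\operatorname{Var}_\zeta\hat g$. By (P) and Cauchy–Schwarz,

$$
\begin{aligned}
\operatorname{Var}_\pi g&\le\Big(\|g-\phi\|_{L^2(\pi)}+\sqrt{C_\pi NB^2\,\mathbb E\operatorname{Var}_\zeta\hat g}\Big)^2\\
&\le(1+C_\pi NB^2)\big(\|g-\phi\|^2_{L^2(\pi)}+\mathbb E\operatorname{Var}_\zeta\hat g\big)\\
&=(1+C_\pi NB^2)\,\mathbb E\operatorname{Var}(g\mid W).
\end{aligned}
$$

Insert this into (10), use $k\ge N/(2n)$, and apply (9) with $\rho=\pi$. This proves part (3) and completes the proof of Theorem 1 (bis). ∎

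### Step 6: analytic models satisfy the assumptions

*(a) Assumptions (R) and (P).* Assumption (P) follows by comparing the prior with the uniform law on the box.

For (R), let $\mathcal H=H^\beta(\mathcal Z)$ be a Sobolev space of integer order high enough to embed in $C^1(\mathcal Z)$. Let $s(x)$ be the function $\zeta\mapsto\log p_\zeta(x)$, and let $\eta(\zeta)$ represent evaluation at $\zeta$. Both are bounded, $A(\eta(\zeta))=0$, and $\|\eta(\zeta)-\eta(\zeta')\|\le C|\zeta-\zeta'|$. It remains to show

$$
\operatorname{Var}_\mu(\log p_\zeta-\log p_{\zeta'})\ge c|\zeta-\zeta'|^2 .
$$

If this fails, choose a sequence along which the ratio of the variance to $|\zeta-\zeta'|^2$ tends to zero, and along which $\zeta$, $\zeta'$ and the direction of $\zeta-\zeta'$ converge. Distinct limits contradict identifiability. Equal limits give a constant, hence zero, directional score, which contradicts nonsingular Fisher information.

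*(b) Finitely many functionals control an analytic family.* Let $F$ be an $\mathcal H$-valued real-analytic map near a compact Euclidean set $E$, and let $\mathcal D\subset\mathcal H$ have dense span. We claim that there are $v_1,\dots,v_J\in\mathcal D$ with

$$
\|F(w)\|\le C\sum_{j\le J}|\langle v_j,F(w)\rangle|\qquad(w\in E). \tag{11}
$$

By compactness, it suffices to work near one point $w_0$. The ring of real-analytic germs at $w_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. The ideal $\mathfrak a$ generated by $\{\langle v,F\rangle:v\in\mathcal D\}$ is therefore generated by finitely many $\langle v_j,F\rangle$.

For each $k$, the set of $v$ with $\langle v,F\rangle\in\mathfrak a+\mathfrak m^k$ is a closed subspace, because membership is a linear condition on finitely many Taylor coefficients. This subspace contains $\mathcal D$, so it equals $\mathcal H$. Krull's intersection theorem gives $\bigcap_k(\mathfrak a+\mathfrak m^k)=\mathfrak a$. Hence $\langle v,F\rangle\in\mathfrak a$ for every $v$.

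It follows that $\mathcal H$ is the union, over integers $i\ge1$, of the closed symmetric convex sets

$$
\Big\{v:\ |\langle v,F(w)\rangle|\le i\sum_j|\langle v_j,F(w)\rangle|\ \text{ for all }w\in E\text{ with }|w-w_0|\le1/i\Big\}.
$$

By Baire's theorem, one of them contains a ball about the origin. This proves (11).

*(c) A criterion for (I).* Let $\Lambda_X(\zeta)=\prod_ip_\zeta(x_i)$ for $X\in\mathcal X^n$. Consider the two families

$$
\{S(X)-S(X')\},\qquad\mathcal G=\{\Lambda_X-a\Lambda_{X'}:\ a\in[L^{-2n},L^{2n}]\}.
$$

Both are jointly analytic in $\zeta$ and their indices near a compact set. Holomorphic extension and Cauchy's estimates make them analytic as $\mathcal H$-valued maps.

Choose a dense sequence of interior points $\zeta_j$ with distinct $\theta$-coordinates. The vectors $\eta(\zeta_j)$ have dense span. By (11), for some $J$, every member $g$ of either family satisfies

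$$
\|g\|_{C^1}\le C\|g\|_{\mathcal H}\le C\sum_{j\le J}|g(\zeta_j)|\le C\|g\|_\infty. \tag{12}
$$

Let $M_\pi g$ be the $\vartheta$-marginal of the signed density $g\pi$. Call $\pi$ *separating* if $\|M_\pi g\|_1\ge c\|g\|_\infty$ on $\mathcal G$ for some $c>0$.

Suppose $\pi$ is separating. Put $Z_X=\int\Lambda_X\,d\pi$, $a=Z_X/Z_{X'}$ and $g=\Lambda_X-a\Lambda_{X'}$. Then $M_\pi g=Z_X\big(p(\vartheta\mid X)-p(\vartheta\mid X')\big)$. The function $S(X)-S(X')=\log(\Lambda_X/\Lambda_{X'})$ vanishes at $\zeta_0$, so its supremum norm is at most twice its uniform distance from any constant. Using (12) and the lower bounds on $\Lambda_X$ and $a\Lambda_{X'}$,

$$
\|S(X)-S(X')\|\le C\Big\|\log\frac{\Lambda_X}{a\Lambda_{X'}}\Big\|_\infty\le C\|g\|_\infty\le C\,\mathrm{TV}\big(p(\vartheta\mid X),p(\vartheta\mid X')\big).
$$

Thus (I) holds with a linear $\Omega$.

*(d) For $\vartheta=\zeta$, every admissible prior is separating.* By (12), $|g|\ge\frac12\|g\|_\infty$ on the part of $\mathcal Z$ within a fixed distance of a maximizer of $|g|$. The prior mass of that set is bounded below.

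*(e) For $\vartheta=\theta$, separating priors are open and dense.* Openness follows from $\|M_\pi g-M_{\pi'}g\|_1\le\|g\|_\infty\|\pi-\pi'\|_1$.

For density, fix $\pi$ and $\tau\in(0,1)$. Let $u_j$ be the uniform density on the cube of side $h$ centered at $\zeta_j$, and let $Q_j$ be the projection of that cube onto the $\theta$-coordinates. Put

$$
\pi'=(1-\tau)\pi+\frac\tau J\sum_{j\le J}u_j .
$$

For small $h$, this prior is admissible and the $Q_j$ are disjoint. By (12),

$$
\|M_{\pi'}g\|_1\ge\sum_j\Big|\int_{\{\theta\in Q_j\}}g\,d\pi'\Big|\ge\frac\tau J\sum_j|g(\zeta_j)|-\Big(Ch+\sum_j\pi(\theta\in Q_j)\Big)\|g\|_\infty .
$$

The first term is at least $c\tau\|g\|_\infty$, and the parenthesis tends to zero with $h$. So $\pi'$ is separating for small $h$, while $\|\pi'-\pi\|_1\le2\tau$.

Parts (1) and (2) of Theorem 1 (bis), together with $\Delta_N^\theta\le\Delta_N^\zeta$, now give both upper bounds of Theorem 1. Part (3) gives the lower bound. ∎

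**Remarks.**

1. Part (1) holds for every prior, so the deployment prior may differ from the pretraining prior.
2. Suppose (R) holds, $\mathcal X$ is compact, $s$ is continuous, and the posterior of $\vartheta$ determines $S$ on $\mathcal X^n$. Compactness then gives (I) with $\Omega(0+)=0$, by taking the least concave majorant of the optimal modulus. Hence $\Delta_n^\vartheta\to0$ implies $\sup_N\Delta_N^\vartheta\to0$ for encoders with gap bounded below, without any analyticity.

**Corollary 2 (Pair training competes with end-to-end training).** *In an analytic model, suppose $\Delta_2^\zeta(\hat t)\le\inf_{t\in\mathcal F}\Delta_2^\zeta(t)+\varepsilon$ and $\gamma_2(\hat t)>0$. Then (2) holds for every $N\ge2$ at which its right-hand side is at most $1$.*

*Proof.* The lower bound of Theorem 1(a) needs no gap, so $\Delta_2^\zeta(\hat t)\le C\inf_{t\in\mathcal F}\Delta_N^\zeta(t)+\varepsilon$. Now apply the upper bound to $\hat t$. ∎

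**Proposition 3 (Stability under (M)).** *Suppose $p_\zeta>0$, and that for some $t^\star\in L^2(\mu;\mathbb R^k)$ the sum $S_N^\star=\sum_it^\star(x_i)$ is minimal sufficient for $\theta$ at every $N$. Let $t_j$ be encoders with $\inf_j\gamma_2(t_j)>0$ and $\Delta_2^\theta(t_j)\to0$. Then $\Delta_N^\theta(t_j)\to0$ whenever $I(\theta;X_N)<\infty$. Moreover, if $\gamma_2(t)>0$ and $\Delta_2^\theta(t)=0$, then $t^\star$ is almost everywhere affine in $t$, and $T_N$ is sufficient at every $N$.*

*Proof.* View $\rho=p(\theta\mid X_2)$ as a random element of the separable $L^1$ space of the prior on $\theta$. It is sufficient, so $S_2^\star=H(\rho)$ for a Borel map $H$.

Let $\rho_j$ be the posterior given the aggregate $T_2^{(j)}$ of $t_j$. By Pinsker's inequality, $\rho_j\to\rho$ in probability under the marginal law of $X_2$. The same then holds under the equivalent law $\mu^{\otimes2}$. Under the latter law, every bounded Lipschitz $H_0$ satisfies

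$$
\limsup_j\mathbb E\big|S_2^\star-\mathbb E[S_2^\star\mid T_2^{(j)}]\big|^2\le\lim_j\mathbb E|S_2^\star-H_0(\rho_j)|^2=\mathbb E|H(\rho)-H_0(\rho)|^2 .
$$

Such maps are dense in $L^2$ of the law of $\rho$, so the left side is zero. By (1), $\Pi_jt^\star\to t^\star$ in $L^2(\mu)$. A constant sequence gives the last assertion.

In general, $\sum_i\Pi_jt^\star(x_i)$ is a function of $T_N^{(j)}$ that converges to $S_N^\star$ in probability. Mutual information is lower semicontinuous under weak convergence, so

$$
\liminf_jI(\theta;T_N^{(j)})\ge I(\theta;S_N^\star)=I(\theta;X_N).\qquad\blacksquare
$$

## B Additional Results

### B.1 Lower bounds on the pooling gap

**Proposition 4.** *Let the $x_i$ be i.i.d. with law $\mu$, and let $\nu$ be the law of $t(x_1)$.*

*(a) Suppose $\operatorname{Var}_\nu g\le C_P\mathbb E_\nu|\nabla g|^2$ for all Lipschitz $C^1$ functions $g$ on $\mathbb R^l$. Suppose the law of $Z=t(x_2)+\dots+t(x_n)$ dominates $\alpha w$, where $w$ is a $C^1$ probability density with $\int(e\cdot\nabla w)^2/w\le J$ for all unit vectors $e$. Then*

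$$
\gamma_n(t)\ge\frac{\alpha}{n(1+C_PJ)} .
$$

*(b) Suppose $\mathcal X\subset\mathbb R^d$ is convex, and $\mu$ has a positive continuous density on $\mathcal X$ and satisfies a Poincaré inequality. Let $t$ be Lipschitz, and either $C^\infty$ near $\mathcal X$ or piecewise affine with finitely many pieces. Then $\gamma_{l+1}(t)>0$. If $t(\mathcal X)$ has non-empty interior, then $\gamma_2(t)>0$.*

*(c) If $\gamma_m(t)>0$ and $N\ge m\ge2$, then $\gamma_N(t)\ge1-\dfrac{m-1}{(N-1)\gamma_m(t)}$.*

*Proof.* (a) Fix $f\in L^2(\mu)$ and a bounded measurable $h$. Put

$$
R=\mathbb E\Big(\sum_if(x_i)-h\Big(\sum_it(x_i)\Big)\Big)^2 .
$$

Let $G(z)=\mathbb E[\sum_{i\ge2}f(x_i)\mid Z=z]$ and $k(x,z)=f(x)+G(z)-h(t(x)+z)$. By Jensen's inequality, $R\ge\alpha\,\mathbb E_\mu\int k^2w\,dz$.

The function $H(y)=\int h(y+z)w(z)\,dz$ is Lipschitz and $C^1$, with $\nabla H(y)=-\int h(y+z)\nabla w(z)\,dz$. Since $\int\nabla w=0$, there are constants $a_0\in\mathbb R$ and $a\in\mathbb R^l$ such that

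$$
k_0:=\int kw\,dz=f+a_0-H(t),\qquad k_1:=\int k\,\nabla w\,dz=\nabla H(t)-a .
$$

Cauchy–Schwarz gives $|k_1|^2\le J\int(k-k_0)^2w$, so $\int k^2w\ge k_0^2+|k_1|^2/J$. Applying the Poincaré inequality to $H(y)-a\cdot y$ yields

$$
\|f-\Pi f\|^2\le\big(\|k_0\|+\sqrt{C_P}\|k_1\|\big)^2\le(1+C_PJ)R/\alpha .
$$

Take the infimum over $h$.

(b) The Poincaré inequality passes from $\mu$ to $\nu$ because $t$ is Lipschitz. Suppose the map $(x_2,\dots,x_n)\mapsto Z$ is a $C^1$ submersion near one interior point. Then the law of $Z$ dominates a multiple of Lebesgue measure on a ball, and (a) applies with $w$ the square of a smooth bump function.

If $t(\mathcal X)$ has non-empty interior, such a point exists for $n=2$, by Sard's theorem or because some affine piece has full rank.

In general, replace $\mathbb R^l$ by the affine hull of $t(\mathcal X)$, which leaves the gap unchanged. If the hull is a point, the gap is $1$. Otherwise, the ranges of the Jacobians at interior points of smoothness span it, since a functional annihilating them all is constant on $t(\mathcal X)$. At most $l$ such points suffice, which gives a submersion for $n=l+1$.

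(c) Let $h(T_N)$ have mean zero and variance one. Its Hoeffding components $h_k$ satisfy $\sum_k\binom Nk\|h_k\|^2=1$. The variable $\mathbb E[h\mid x_1,\dots,x_m]$ is a function of $T_m$. Comparing it with $\sum_{i\le m}h_1(x_i)$ in (1) gives

$$
m\gamma_m\|h_1-\Pi h_1\|^2\le\sum_{k\ge2}\binom mk\|h_k\|^2\le\frac{m(m-1)}{N(N-1)} .
$$

If $\|f\|=1$ and $\Pi f=0$, it follows that

$$
\operatorname{Cov}\Big(\sum_if(x_i),h\Big)^2=N^2\langle f,h_1\rangle^2\le\frac{N(m-1)}{(N-1)\gamma_m}.
$$

The supremum of the left side over $h$ is $\operatorname{Var}\mathbb E[\sum_if(x_i)\mid T_N]$. Subtract this from the total variance $N$. ∎

### B.2 The dependence on the gap is sharp

**Proposition 5.** *Let $t$ be a bounded encoder with $\gamma_m(t)>0$ for some $m\ge2$. Suppose some affine function $y$ of $t$ has mean $0$, variance $1$ and $|y|\le b$. Let $\gamma_2(t)<\gamma\le1$. Then there is an $N$ such that, for all small $\epsilon>0$, some one-parameter exponential family without nuisance satisfies*

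$$
\Delta_2^\theta(t)\le C\gamma\epsilon^2,\qquad\Delta_N^\theta(t)\ge c\epsilon^2 .
$$

*The family satisfies (R), and (I) at $n=2$ with a linear modulus. The constants in these assumptions, as well as $c$ and $C$, depend only on $b$.*

*Proof.* By the definition of the gap and the density of bounded functions, there is a bounded $f$ with $\Pi f=0$, $\|f\|=1$ and $\mathbb E\operatorname{Var}(f(x_1)+f(x_2)\mid T_2)\le2\gamma$. By Proposition 4(c), we can choose $N\ge\max(2,\|f\|_\infty^4)$ with $\gamma_N\ge1/2$.

For $\epsilon\le1/\|f\|_\infty$, take $s=y+\epsilon f$ and $p_\theta\propto e^{\theta s}$, with $\theta$ uniform on $\{0,N^{-1/2},1\}$. Then (R) holds with $B=b+1$. On pairs, all posterior weights are bounded below, and the log-odds of $1$ against $0$ equal $S$ plus a constant. This gives (I) with a linear modulus. Twins have equal sums of $y$, so (9) gives $\Delta_2^\theta\le C\gamma\epsilon^2$.

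Now take twins of size $N$, and put $D=N^{-1/2}\sum_i(f(x_i)-f(x_i'))$. Then $\mathbb ED^2\ge1$ and $\mathbb ED^4\le64$. The Paley–Zygmund inequality gives $\mathbb P(|D|\ge1/2)\ge1/256$. Since $\operatorname{Var}_\mu s\le2$, Chebyshev's inequality shows that, with probability at least $1/512$,

$$
|D|\ge1/2\qquad\text{and}\qquad|S(X)|,\,|S(X')|\le64\sqrt N .
$$

On $[0,1]$ we have $\theta^2/(2L)\le A(\theta)\le B^2\theta^2/2$. On the displayed event, the likelihood $e^{\theta S-NA(\theta)}$ is therefore bounded above at all three parameter values, and bounded below at $0$ and $N^{-1/2}$. Both posteriors give these two values weight at least $c$, and their log-odds differ by $\epsilon D$. Their total variation distance is thus at least $c\epsilon$.

The marginal law of $X_N$ dominates $\mu^{\otimes N}/3$. The triangle and Pinsker inequalities, used as in Step 1, give $\Delta_N^\theta\ge c\epsilon^2$. ∎

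### B.3 Assumption (M) does not give uniformity in $N$

**Proposition 6.** *Let $\mu$ be uniform on $[-1,1]^2$. Write $x=(u,v)$, and let $p_\zeta(x)\propto e^{\theta u+\psi v}$, with $\theta,\psi$ independent and uniform on $[-1,1]$. This model is analytic and satisfies (M) with $t^\star=u$. For $0<\epsilon\le1/2$, the encoder $t=u+\epsilon v$ satisfies*

$$
\gamma_2(t)\ge c,\qquad\Delta_2^\theta(t)\le2\epsilon^2,\qquad\Delta_N^\theta(t)\ge\tfrac12\log(N\epsilon^2)-C,
$$

*with absolute constants $c,C>0$.*

*Proof.* The posterior of $\theta$ is an exponential family with natural parameter $\sum_iu_i$, which gives (M).

The encoder is $2$-Lipschitz, and its law under $\mu$ has density $1/2$ on $[-1/2,1/2]$. Proposition 4(a) gives the bound on the gap.

For the pair loss, use the true posterior with $u_1+u_2$ replaced by $t(x_1)+t(x_2)$. This tilts it by $e^{w\theta}$ with $|w|\le2\epsilon$. By Hoeffding's lemma, the KL divergence is at most $w^2/2\le2\epsilon^2$.

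For the last bound, write

$$
\Delta_N^\theta=I(\theta;X_N)+I(\psi;T_N\mid\theta)-I(\theta,\psi;T_N).
$$

The map $\theta\mapsto\mathbb E_\theta u$ has derivative bounded below on $[-1,1]$, and so does $\psi\mapsto\mathbb E_\psi v$. Hence $\bar u$ yields an estimator of $\theta$ with mean squared error at most $C/N$. Given $\theta$, the statistic $(T_N-\mathbb E_\theta u)/\epsilon$ yields an estimator of $\psi$ with mean squared error at most $C/(N\epsilon^2)$. Since the Gaussian maximizes entropy at fixed variance,

$$
I(\theta;X_N)\ge\tfrac12\log N-C,\qquad I(\psi;T_N\mid\theta)\ge\tfrac12\log(N\epsilon^2)-C .
$$

Let $h$ denote differential entropy. Since $|T_N|\le3/2$, we have $h(T_N)\le\log3$. Conditional independence of $\bar u$ and $\bar v$, followed by the entropy power inequality, gives

$$
h(T_N\mid\theta,\psi)\ge h(\bar u\mid\theta)\ge h(u_1\mid\theta)-\tfrac12\log N .
$$

Thus $I(\theta,\psi;T_N)\le\frac12\log N+C$. Combining the three estimates completes the proof. ∎
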